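\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input}:}
\algrenewcommand\algorithmicensure{\textbf{Output}:}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\zeros}{\boldsymbol{0}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
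\newcommand{\calW}{\mathcal{W}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\trace}{\mathrm{tr}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Complementarity in Signed Graph Learning: Landscape, Algorithms and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signed graph can be learned from smooth signals by fitting a positive and a negative Laplacian that are not allowed to share an edge. This complementarity constraint makes the problem non-convex, and existing solvers are only known to reach stationary points. In this paper, we ask how much the constraint changes the solution and how hard it makes the problem. For $n$ nodes and fixed regularization parameters, we show that every local minimizer whose graph has clique number $\omega<n$ is within $\calO(n\omega/(n-\omega))$ of the global minimum, whatever the data, and that this rate is attained. A local minimizer is global if its two nodes of smallest weighted degree are not adjacent. Next, the constraint raises the optimal value by at most a constant that depends on neither $n$ nor the data. Every global minimizer is therefore within constant Frobenius distance of the solution of two separate unsigned problems. We then give an algorithm with additive error $\epsilon$ whose running time is $2^{\calO(\epsilon^{-1}\log\epsilon^{-1})}$ times a polynomial in the input size. Finally, we prove that error $c/n$ is NP-hard to achieve for some $c>0$ and that, under the Gap Exponential Time Hypothesis, the exponent of the algorithm is optimal up to its logarithmic factor.
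\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many applications, data are observed on the nodes of a network whose edges are unknown. A standard way to infer the edges is to look for a Laplacian on which the observed signals have small total variation \cite{dong2016,kalofolias2016}. For unsigned graphs, this is a convex problem. However, systems such as gene regulatory networks have both activating and inhibitory interactions, and their description requires a signed graph.

Several methods have been proposed for learning signed graphs. In \cite{matz2020}, total variation is measured with the signed Laplacian, while \cite{yokota2025} learns balanced graphs by linear programming. The approach of \cite{scsgl} learns one Laplacian for the positive edges and another for the negative edges, subject to a \emph{complementarity constraint}: no node pair may appear in both. Karaaslanli, Banerjee, Maiti and Aviyente \cite{source} derive this formulation from the net Laplacian and solve it with the alternating direction method of multipliers (ADMM). An extension to hidden nodes is given in \cite{ye2025}.

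Complementarity is the only source of non-convexity in this formulation, and it limits what is known about it. The convergence theorem of \cite{source}, which builds on \cite{wang2019}, concerns stationary points, and the error bound there assumes that the optimization is confined to a neighborhood of the true graph. Fong and So \cite{fong2024} obtain global convergence by passing to a different, convex model. General results on non-convex separable programs \cite{aubin1976,udell2016} charge one error term to each coupling constraint. Since every node degree couples the edges here, such bounds grow with the number of nodes. To our knowledge, no earlier work compares the local and global minimizers of this problem or determines its complexity.

In this paper, we ask what complementarity costs, both in objective value and in computation. Our starting point is that the data enter the positive and negative parts of the objective with opposite signs. When the two optimality conditions of a node pair are added, the data cancel and only the weights and degrees remain. As a result, the two signs can compete for a pair only if its endpoints have small degrees, and nodes of small degree cannot carry much weight. We use this to bound the suboptimality of a local minimizer by its clique number (Theorem~\ref{thrm:local}), to bound the cost of the constraint by a constant (Theorem~\ref{thrm:gap}), and to derive an approximation scheme (Theorem~\ref{thrm:scheme}). We then construct instances that match these results, up to a logarithm in the exponent in the last case (Remark~\ref{remark:pruning}, Theorems~\ref{thrm:sharp} and~\ref{thrm:hard}).

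Some of our tools are standard. We use the perspective relaxation \cite{frangioni2006}, which has been combined with Shapley--Folkman rounding for sparse programs in \cite{askari2021}. We round extreme points as in \cite{lenstra1990,udell2016}, and use dynamic programming over constraint values as in \cite{papadimitriou1981}. The hardness proof starts from 2-2 set splitting \cite{guruswami2004}, as do the discrepancy lower bounds of \cite{charikar2011,spielman2022}.

\section{Background}
\label{sec:background}

\subsection{Notations}

Vectors and matrices are written in bold, and $[x]_+=\max(x,0)$. The node set $V$ has $n\geq3$ elements. Edge vectors are indexed by all pairs $e=\{i,j\}$ of distinct nodes. The all-one vector is $\ones$, while $\ones_e$ and $\ones_i$ are coordinate vectors. Let $\mQ$ be the node--pair incidence matrix, so that $\mQ\va$ is the degree vector of the weights $\va$. With $\mP=\mQ^\top\mQ+2\mI$, the Laplacian of $\va$ has squared Frobenius norm $\norm{\va}_\mP^2=\va^\top\mP\va$. Since $\norm{\ones_e}_\mP=2$, we have $\norm{\va}_\mP\leq2\norm{\va}_1$. Norms without a subscript are Euclidean.

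For regularization parameters $\alpha_1,\alpha_2>0$, we write
\begin{gather*}
\amin=\min(\alpha_1,\alpha_2),\qquad \kappa=\max(\alpha_1,\alpha_2)/\amin,\\
\beta=\alpha_1+\alpha_2,\qquad \gamma=\sqrt{\alpha_1\alpha_2}.
\end{gather*}

\subsection{Signed Graph Learning}

Given a data matrix $\mX\in\mathbb{R}^{n\times m}$, the problem of \cite{scsgl,source} is to minimize
\begin{equation*}
\trace(\mX^\top[\mL^+-\mL^-]\mX)+\alpha_1\norm{\mL^+}_F^2+\alpha_2\norm{\mL^-}_F^2
\end{equation*}
over unsigned Laplacians $\mL^+$ and $\mL^-$ that have trace $2n$ and no common edge. Let $\va$ and $\vb$ be their edge weights, $\vw=(\va,\vb)$, and $z_{ij}=\norm{\mX_{i\cdot}-\mX_{j\cdot}}^2$. Define
\begin{align*}
\norm{\vw}_\alpha^2&=\alpha_1\norm{\va}_\mP^2+\alpha_2\norm{\vb}_\mP^2,\\
\calW&=\{\vw\geq\zeros:\ones^\top\va=\ones^\top\vb=n\},\\
\calC&=\{\vw\in\calW:\va^\top\vb=0\}.
\end{align*}
The problem then reads
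\begin{equation}
\label{eq:sgl}
f^\star=\min_{\vw\in\calC}f(\vw),\qquad f(\vw)=\vz^\top(\va-\vb)+\norm{\vw}_\alpha^2.
\end{equation}
The \emph{graph} of $\vw$ consists of the pairs with $a_e+b_e>0$, and its \emph{overlap} consists of those with $a_eb_e>0$. With $\vd^+=\mQ\va$ and $\vd^-=\mQ\vb$, we define the \emph{loads} of a pair and of a node as
\begin{equation*}
u_e=\alpha_1a_e+\alpha_2b_e,\qquad D_i=\alpha_1d_i^++\alpha_2d_i^-=\sum_{e\ni i}u_e.
\end{equation*}
On $\calW$, we have $\sum_iD_i=2n\beta$ and $\norm{\vw}_\alpha^2\geq4n\beta$.

Let $\vw^\circ$ be the unique minimizer of $f$ over $\calW$, and let $f^\circ=f(\vw^\circ)\leq f^\star$. We call $\vw^\circ$ the \emph{decoupled solution}, since it is found by solving two separate convex problems of the type in \cite{dong2016}. Its optimality gives
\begin{equation}
\label{eq:growth}
\norm{\vw-\vw^\circ}_\alpha^2\leq f(\vw)-f^\circ\qquad\text{for all }\vw\in\calW.
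\end{equation}

\section{Global Optimization of Signed Graph Learning}
\label{sec:method}

In this section, we first derive the identity on which the analysis rests. We then describe a rounding procedure and build an approximation scheme from it.

\subsection{Cancellation of the Data}

For $\vw\in\calW$ and multipliers $\lambda^\pm$ of the two sum constraints, define the \emph{scores} of $e=\{i,j\}$ by
\begin{align*}
s_e^+&=\tfrac14(\lambda^+-z_e)-\tfrac12\alpha_1(d_i^++d_j^+),\\
s_e^-&=\tfrac14(\lambda^-+z_e)-\tfrac12\alpha_2(d_i^-+d_j^-).
\end{align*}
The reduced gradient $\vmu=(\vmu^+,\vmu^-)$ of $f$ has entries
\begin{align*}
\mu_e^+&=\partial f/\partial a_e-\lambda^+=4(\alpha_1a_e-s_e^+),\\
\mu_e^-&=\partial f/\partial b_e-\lambda^-=4(\alpha_2b_e-s_e^-).
\end{align*}
Whenever $\vmu^\top\vw=0$, every $\vw'\in\calW$ satisfies
\begin{equation}
\label{eq:expansion}
f(\vw')-f(\vw)=\vmu^\top\vw'+\norm{\vw'-\vw}_\alpha^2.
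\end{equation}
Put $\tau=(\lambda^++\lambda^-)/4$. Adding the two scores removes $z_e$:
\begin{equation}
\label{eq:cancel}
s_e^++s_e^-=h_e:=g_i+g_j,\qquad g_i:=\tfrac12(\tau-D_i).
\end{equation}
Thus, both scores of a pair can be positive only if the average load of its endpoints is below the single threshold $\tau$.

\subsection{Relaxation and Rounding}
\label{ssec:rounding}

Let $v_e=\sqrt{\alpha_1}a_e+\sqrt{\alpha_2}b_e$. The perspective relaxation of $f$ is
\begin{align}
R(\vw)&=f(\vw)+4\gamma\,\va^\top\vb \label{eq:relaxation}\\
&=\vz^\top(\va-\vb)+\alpha_1\norm{\vd^+}^2+\alpha_2\norm{\vd^-}^2+2\norm{\vv}^2,\notag
\end{align}
which is convex and equals $f$ on $\calC$. A point $\vw\in\calW$ is converted into a signed graph in two steps.

\textsc{Purify}$(\vw)$ considers the polytope of points of $\calW$ that have the same $\vd^+$, $\vd^-$ and $\vv$ as $\vw$ and agree with $\vw$ outside its overlap. The function $R$ is affine on this polytope. The step returns a vertex $\vw'$ that minimizes it, so $R(\vw')\leq R(\vw)$.

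\textsc{Round}$(\vw')$ treats the pairs in the overlap of $\vw'$ independently. It replaces $(a'_e,b'_e)$ by $(v_e/\sqrt{\alpha_1},0)$ with probability $\sqrt{\alpha_1}a_e'/v_e$, and by $(0,v_e/\sqrt{\alpha_2})$ otherwise. It then rescales the remaining positive weights and the remaining negative weights so that both sums equal $n$. We derandomize this step by the method of conditional expectations.

\subsection{Approximation Scheme}

To reach an arbitrary accuracy, we fix the signs of a few pairs. A \emph{signing} $\sigma$ of $S\subseteq V$ imposes either $a_e=0$ or $b_e=0$ on each pair $e\subseteq S$. All other pairs are \emph{free}. Let $\calW(\sigma)$ be the set of points of $\calW$ that obey $\sigma$, and let $f^\star(\sigma)$ be the minimum of $f$ over $\calC\cap\calW(\sigma)$, or $\infty$ if this set is empty.

A set of $k$ nodes has $2^{\binom k2}$ signings, but few of them need to be tried. For $S'\supseteq S$, the procedure \textsc{List}$(\sigma,S',\delta)$ of Lemma~\ref{lem:list} returns a short list of extensions of $\sigma$ to $S'$. If $\sigma$ is nearly optimal, one of these extensions loses at most $\delta$. Algorithm~\ref{alg:scheme} alternates between minimizing $R$ and signing the nodes at which $h_e$ is large. Its constants $C_0$ and $C_1$ depend only on $\kappa$ and are chosen in Appendix~\ref{appdx:scheme}. Signings with $\calW(\sigma)=\emptyset$ are skipped.

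\begin{algorithm}[t]
\caption{Signed Graph Learning to Accuracy $\epsilon$}
\label{alg:scheme}
\begin{algorithmic}[1]
\Require $\vz,\alpha_1,\alpha_2$, scaled so that $\amin=1$; $\epsilon$
\Ensure the recorded point with the smallest value of $f$
\State $J\gets\lceil\log_{5/4}(C_0/\epsilon)\rceil$, $\delta\gets\epsilon/(2J)$, $\eta_t\gets(4/5)^t$
\If{$n\leq C_1/\epsilon$}
\State For each $\sigma$ in \textsc{List}$(\emptyset,V,\delta)$, record the minimizer of $f$ over $\calW(\sigma)$; then stop
\EndIf
\State Record \textsc{Round}(\textsc{Purify}$(\vw^\circ)$)
\State $\Sigma_0\gets\{\emptyset\}$, and $\Sigma_t\gets\emptyset$ for $t\geq1$
\For{$t=0,\dots,J$ and each $\sigma\in\Sigma_t$, with node set $S$}
\State Minimize $R$ over $\calW(\sigma)$ to get $\vw_\sigma$, $\lambda^\pm$ and $h_e$
\State Record \textsc{Round}(\textsc{Purify}$(\vw_\sigma)$)
\State $S'\gets S\cup\{\text{endpoints of free pairs with }h_e>\eta_t\}$
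\State If $t<J$, add \textsc{List}$(\sigma,S',\delta)$ to $\Sigma_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

In statements about running time, $\mX$, $\sqrt{\alpha_1}$ and $\sqrt{\alpha_2}$ are rational.\footnote{The assumption on the square roots is harmless, since changing each $\alpha_i$ by at most $\zeta$ changes $f$ on $\calW$ by at most $8n^2\zeta$.} The convex quadratic programs above can then be solved exactly in polynomial time \cite{kozlov1980}.

\section{Theoretical Analysis}
\label{sec:theory}

The results in this section hold for every data matrix. No signal model is assumed.

\subsection{Local Minimizers}

Our first result shows that the quality of a local minimizer can be bounded from its graph alone. Its proof is in Appendix~\ref{appdx:local}.

\begin{theorem}
\label{thrm:local}
Let $\vw$ be a local minimizer of \eqref{eq:sgl}, and let $\omega$ be the clique number of its graph.
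\begin{enumerate}
\item[(a)] If some pair $\{i,j\}$ that minimizes $D_i+D_j$ is not an edge, then $\vw=\vw^\circ$, and $\vw$ is the unique global minimizer.
\item[(b)] If $\omega<n$, then
\begin{equation*}
f(\vw)-f^\star\leq f(\vw)-f^\circ\leq\frac{4\beta^3}{\gamma^2}\cdot\frac{n\omega}{n-\omega}.
\end{equation*}
\end{enumerate}
\end{theorem}

Part (a) is a certificate of global optimality that can be checked without the data. Part (b) and \eqref{eq:growth} give
\begin{equation*}
\frac{\norm{\vw-\vw^\circ}_\alpha}{\norm{\vw^\circ}_\alpha}\leq\frac{\beta}{\gamma}\sqrt{\frac{\omega}{n-\omega}}.
\end{equation*}
A graph with $o(n^2)$ edges has $\omega=o(n)$. Hence, for bounded $\kappa$, all local minimizers of vanishing edge density coincide up to a vanishing relative error.

\begin{remark}
Theorem~\ref{thrm:local} applies to every fixed point of the ADMM iteration of \cite{source} with exactly solved subproblems. At such a point, $\vw$ is the projection of $\vw-\vmu/\rho$ onto the set of non-negative complementary pairs, where $\rho$ is the ADMM parameter. This implies the conditions \eqref{eq:local} below, which characterize local minimizers.
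\end{remark}

\subsection{The Cost of the Constraint}

For global minimizers, the dependence on the graph disappears, as shown in Appendix~\ref{appdx:gap}.

\begin{theorem}
\label{thrm:gap}
Let $n>2\kappa+3$. Then $\widehat\vw=\textnormal{\textsc{Round}}(\textnormal{\textsc{Purify}}(\vw^\circ))$ lies in $\calC$, is computed in polynomial time, and satisfies
\begin{equation*}
f^\circ\leq f^\star\leq f(\widehat\vw)\leq f^\circ+24\beta^2/\amin.
\end{equation*}
In particular, $\norm{\vw-\vw^\circ}_\alpha^2\leq24\beta^2/\amin$ holds for $\vw=\widehat\vw$ and for every global minimizer $\vw$.
\end{theorem}

For example, when $\alpha_1=\alpha_2$, every optimal pair of Laplacians is within Frobenius distance $10$ of the decoupled pair, while the norm of either pair is at least $\sqrt{8n}$.

\begin{remark}
\label{remark:pruning}
The gap $f^\star-f^\circ$ need not vanish as $n$ grows, and its boundedness depends on all pairs being available. Suppose that $\vz$ is constant and that edges are restricted to a $k$-regular candidate graph. Uniform weights solve the decoupled problem, so $f^\circ=4n\beta+4n\beta/k$. Applying the Cauchy--Schwarz inequality to \eqref{eq:relaxation} gives $f^\star\geq4n\beta+4n(\beta+2\gamma)/k$. Thus $f^\star-f^\circ\geq8\gamma n/k$. For $k=n-1$, this shows that Theorem~\ref{thrm:gap} is sharp up to a factor depending on $\kappa$. For bounded $k$, it shows that restricting the candidate pairs, which the large-scale method of \cite{source} also does, can make the gap linear in $n$.
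\end{remark}

\subsection{Approximation Guarantee}

The remaining constant error can be made arbitrarily small without changing the degree of the polynomial in the running time.

\begin{theorem}
\label{thrm:scheme}
For $0<\epsilon\leq1/2$, Algorithm~\ref{alg:scheme} returns $\vw\in\calC$ with $f(\vw)\leq f^\star+\epsilon\,\amin$. Its running time is $2^{\calO(\epsilon^{-1}\log\epsilon^{-1})}$ times a fixed polynomial in the input size, where the implied constant depends only on $\kappa$.
\end{theorem}

The proof, given in Appendix~\ref{appdx:scheme}, shows that round $t$ signs only $\calO(1/\eta_t)$ nodes and that the error falls to $\calO(\eta_t)$ along one branch.

\section{Worst-Case Results}
\label{sec:results}

In this section, we show that the preceding guarantees cannot be substantially improved, even for non-negative data and $\alpha_1=\alpha_2=1$. The proofs are in Appendix~\ref{appdx:lower}. We begin with Theorem~\ref{thrm:local}, whose bound is $32n\omega/(n-\omega)$ in this case.

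\begin{theorem}
\label{thrm:sharp}
Let $\alpha_1=\alpha_2=1$. If $2\leq\omega\leq n-4$ and $n-\omega$ is even, there are non-negative data and a strict local minimizer $\vw$ with clique number $\omega$ such that $f(\vw)-f^\star\geq n\omega/(n-\omega)$. For $\omega=n$, the difference $f(\vw)-f^\star$ can be arbitrarily large for each fixed $n$.
\end{theorem}

Next, we consider computation. In $\nu$-Gap-3SAT, one is given a 3-CNF formula with $N$ clauses and must distinguish the case where it is satisfiable from the case where every assignment violates at least $\nu N$ clauses. This problem is NP-hard for some $\nu>0$ \cite{arora1998}. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur2016,manurangsi2017} states that, for some $\nu>0$, it cannot be solved in time $2^{o(N)}$.

\begin{theorem}
\label{thrm:hard}
Let $\alpha_1=\alpha_2=1$, and let $\mX$ range over non-negative rational matrices.
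\begin{enumerate}
\item[(a)] For some $c>0$, it is NP-hard to find $\vw\in\calC$ with $f(\vw)\leq f^\star+c/n$.
\item[(b)] Under Gap-ETH, no algorithm finds $\vw\in\calC$ with $f(\vw)\leq f^\star+\epsilon$ in time $2^{o(1/\epsilon)}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

By part (a), no scheme runs in time polynomial in both the input size and $1/\epsilon$ unless $\mathrm{P}=\mathrm{NP}$. Part (b) matches Theorem~\ref{thrm:scheme} up to the factor $\log\epsilon^{-1}$ in the exponent.

\section{Conclusions}

In this paper, we determined the cost of complementarity in signed graph learning with the net Laplacian. The constraint makes the problem NP-hard, yet it moves the optimal value and the optimal Laplacians by only a constant, and poor local minimizers must contain large cliques. These results concern the optimization problem and do not assert that its solution is close to a true graph. They do show that any Frobenius error bound for the convex decoupled estimator carries over, with an explicit additive term, to global minimizers and to sparse local minimizers. We leave open whether the logarithm in Theorem~\ref{thrm:scheme} can be removed, and whether the problem remains hard for a bounded number of signals.

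\appendices

\section{Proof of Theorem~\ref{thrm:local}}
\label{appdx:local}

A point $\vw\in\calC$ is a local minimizer if and only if, for some $\lambda^\pm$,
\begin{equation}
\label{eq:local}
\begin{aligned}
&\mu_e^+=0\text{ if }a_e>0,\qquad\mu_e^-=0\text{ if }b_e>0,\\
&\mu_e^+\geq0\text{ and }\mu_e^-\geq0\text{ if }a_e=b_e=0.
\end{aligned}
\end{equation}
These are the strong stationarity conditions of \cite{scheel2000}. They are necessary because a small weight can be moved from an edge to another edge of the same sign or to a non-edge. Conversely, any $\vw'\in\calC$ close to $\vw$ keeps the signs of the edges of $\vw$, so \eqref{eq:local} gives $\vmu^\top\vw'\geq0$. By \eqref{eq:expansion}, $\vw$ is then a strict local minimizer.

Assume \eqref{eq:local}. On a non-edge, both scores are non-positive, so $h_e\leq0$. If $b_e>0$, then $a_e=0$ and $s_e^->0$, so \eqref{eq:cancel} gives $\mu_e^+=-4s_e^+\geq-4h_e$. The same argument applies when $a_e>0$. Hence
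\begin{equation}
\label{eq:mu-lower}
\mu_e^\pm\geq-4[h_e]_+\qquad\text{for all }e.
\end{equation}

In part (a), the largest $h_e$ is attained on a non-edge and is therefore non-positive. Thus $\vmu\geq\zeros$, and \eqref{eq:expansion} shows that $\vw$ is the unique minimizer over $\calW$.

For part (b), let $y_i=[\tau-D_i]_+=2[g_i]_+$ and $Y=\sum_iy_i$. Any two nodes in the support of $\vy$ have $h_e>0$ and are adjacent. The support therefore has at most $\omega$ nodes, and $\norm{\vy}^2\geq Y^2/\omega$. Moreover, $Y\geq n\tau-2n\beta$, that is, $\tau\leq2\beta+Y/n$.

Write the degree vectors of $\vw^\circ$ as $\vd^\pm+\vdelta^\pm$. By \eqref{eq:mu-lower}, $\mu_e^\pm\geq-2(y_i+y_j)$. Applying \eqref{eq:expansion} with $\vw'=\vw^\circ$ and keeping only the degree terms of the norm, we obtain
\begin{align*}
f(\vw)-f^\circ\leq{}&2\vy^\top(\vd^++\vd^-)+2\vy^\top\vdelta^+-\alpha_1\norm{\vdelta^+}^2\\
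&+2\vy^\top\vdelta^--\alpha_2\norm{\vdelta^-}^2.
\end{align*}
Since $\ones^\top\vdelta^+=0$, the terms in $\vdelta^+$ sum to at most $(\norm{\vy}^2-Y^2/n)/\alpha_1$, and similarly for $\vdelta^-$. Note that $1/\alpha_1+1/\alpha_2=\beta/\gamma^2$. Also, $d_i^++d_i^-\leq(\beta/\gamma^2)D_i$, and $D_i=\tau-y_i$ on the support of $\vy$. Therefore,
\begin{align*}
\frac{\gamma^2}{\beta}\big(f(\vw)-f^\circ\big)&\leq2\tau Y-\norm{\vy}^2-\frac{Y^2}{n}\\
&\leq4\beta Y-\Big(\frac1\omega-\frac1n\Big)Y^2\leq\frac{4\beta^2n\omega}{n-\omega}.
\end{align*}
\qed

\section{Proof of Theorem~\ref{thrm:gap}}
\label{appdx:gap}

We call a set $T$ of pairs \emph{thin} if its members can be assigned distinct endpoints. The first lemma analyzes the procedure of Section~\ref{ssec:rounding}.

\begin{lemma}
\label{lem:round}
The overlap $T$ of $\vw'=\textnormal{\textsc{Purify}}(\vw)$ is a thin subset of the overlap of $\vw$. If $\sum_{e\in T}v_e<n\sqrt{\amin}$, then $\widehat\vw=\textnormal{\textsc{Round}}(\vw')$ is well defined, lies in $\calC$, and satisfies
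\begin{equation*}
f(\widehat\vw)\leq R(\vw')+12\gamma\,\va'^\top\vb'.
\end{equation*}
\end{lemma}

\begin{proof}
The polytope in \textsc{Purify} is described by the variables $a_e'\in[0,v_e/\sqrt{\alpha_1}]$ on the overlap of $\vw$ and the equations $\mQ\va'=\mQ\va$. The variables that lie strictly between their bounds are those indexed by $T$. At a vertex, the corresponding columns of $\mQ$ are linearly independent, so they contain a non-singular $|T|\times|T|$ submatrix. A non-zero term of its determinant assigns distinct endpoints to the pairs of $T$.

By hypothesis, the weight of each sign on $T$ is less than $n$, both before and after the random choices. The rescaling factors therefore exist and are positive, and $\widehat\vw\in\calC$. Let $\bar\va$ be the part of $\va'$ outside $T$, normalized to sum to one. Then
\begin{equation*}
\widehat\va-\va'=\sum_{e\in T}\xi_e(\ones_e-\bar\va),
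\end{equation*}
where the $\xi_e$ are independent, have mean zero, and satisfy $\alpha_1\mathbb{E}\xi_e^2=\gamma a_e'b_e'$. Since $\mP$ has non-negative entries, $\norm{\ones_e-\bar\va}_\mP^2\leq4+4$. The same holds for $\widehat\vb$, so
\begin{equation*}
\mathbb{E}f(\widehat\vw)=f(\vw')+\mathbb{E}\norm{\widehat\vw-\vw'}_\alpha^2\leq f(\vw')+16\gamma\,\va'^\top\vb'.
\end{equation*}
By \eqref{eq:relaxation}, this is the stated bound. Finally, $f(\widehat\vw)$ is a quadratic polynomial in the binary choices, so its conditional expectations are computable in polynomial time.
\end{proof}

The second lemma limits the total amount of competition between the signs. From now on, $i_0$ denotes a node of smallest load, that is, of largest $g_i$.

\begin{lemma}
\label{lem:light}
Let $\vw\in\calW$, $\theta\geq1$, and $S\subseteq V$ with $q=n-|S|\geq2$. Suppose that $h_e\leq\theta u_e$ for every pair $e\not\subseteq S$. Then
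\begin{gather}
\tau\leq\frac{2n\beta}{q}\Big(1+\frac{\theta}{q-1}\Big),\label{eq:tau}\\
\sum_{j\notin S\cup\{i_0\}}[g_{i_0}+g_j]_+\leq\theta\min(D_{i_0},[\tau]_+),\label{eq:star}
\end{gather}
and every non-empty thin set $T$ satisfies
\begin{equation}
\label{eq:thin}
\sum_{e\in T}[h_e]_+\leq(|S|+1)\max_{e\in T}[h_e]_++\theta\min(D_{i_0},[\tau]_+).
\end{equation}
\end{lemma}

\begin{proof}
Over the pairs inside $V\setminus S$, the average of $h_e$ is at least $\tau-2n\beta/q$, and the average of $u_e$ is at most $n\beta/\binom q2$. This gives \eqref{eq:tau}. If $g_{i_0}\leq0$, the sum in \eqref{eq:star} is zero. Otherwise $D_{i_0}<\tau$, and the hypothesis for the pairs $\{i_0,j\}$ bounds the sum by $\theta D_{i_0}$. For \eqref{eq:thin}, at most $|S|+1$ pairs of $T$ are assigned to $S\cup\{i_0\}$, and a pair assigned to any other node $j$ has $h_e\leq g_{i_0}+g_j$.
\end{proof}

We now prove the theorem. At $\vw^\circ$, there are multipliers with $\vmu\geq\zeros$ and $\vmu^\top\vw^\circ=0$. Since $\mu_e^++\mu_e^-=4(u_e-h_e)$, we have $h_e\leq u_e$ for all $e$, with equality on the overlap $\Omega$ of $\vw^\circ$. If $\Omega$ is empty, then $\widehat\vw=\vw^\circ$. Otherwise $g_{i_0}>0$, and we apply Lemma~\ref{lem:light} with $S=\emptyset$ and $\theta=1$. It gives
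\begin{equation*}
\tau\leq\frac{2\beta n}{n-1}<n\,\amin,
\end{equation*}
where the second inequality is equivalent to $n>2\kappa+3$.

Let $T\subseteq\Omega$ be the overlap of $\vw'=\textsc{Purify}(\vw^\circ)$. By \eqref{eq:thin}, $\sum_{e\in T}h_e\leq2g_{i_0}+D_{i_0}=\tau$. On $\Omega$, we have $v_e\leq u_e/\sqrt{\amin}=h_e/\sqrt{\amin}$, so the hypothesis of Lemma~\ref{lem:round} holds.

Next, \eqref{eq:star} gives $\sum_i[g_i]_+\leq g_{i_0}+D_{i_0}\leq\tau$. Since $D_i<\tau$ whenever $g_i>0$,
\begin{equation*}
\sum_{e\in\Omega}h_e^2\leq\sum_{e=\{i,j\}}\big([g_i]_++[g_j]_+\big)u_e=\sum_i[g_i]_+D_i\leq\tau^2.
\end{equation*}
By the inequality $4xy\leq(x+y)^2$, both $4\gamma\,\va^{\circ\top}\vb^\circ$ and $4\gamma\,\va'^\top\vb'$ are at most $\sum_{e\in\Omega}v_e^2\leq\tau^2/\amin$. Lemma~\ref{lem:round} now yields
\begin{equation*}
f(\widehat\vw)\leq f^\circ+\frac{4\tau^2}{\amin}\leq f^\circ+\Big(\frac{n}{n-1}\Big)^2\frac{16\beta^2}{\amin}.
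\end{equation*}
As $n\geq6$, the last term is less than $24\beta^2/\amin$. The distance bound follows from \eqref{eq:growth}. \qed

\section{Proof of Theorem~\ref{thrm:scheme}}
\label{appdx:scheme}

We divide $f$ by $\amin$, so that $\amin=1$. All constants in this appendix depend only on $\kappa$. Note that $f^\star-f^\circ=\calO(1)$ for every $n\geq3$. For $n>2\kappa+3$, this is Theorem~\ref{thrm:gap}. For smaller $n$, placing all positive weight on a pair of smallest $z_e$ and all negative weight on a different pair of largest $z_e$ shows that $f^\star-f^\circ\leq4n^2\beta$. We first construct the procedure \textsc{List}.

\begin{lemma}
\label{lem:list}
Let $\sigma$ be a signing of $S\subseteq S'$, let $k\geq\max(|S'|,2)$, and let $0<\delta\leq1/2$. In time $(k/\delta)^{\calO(k)}$ times a polynomial, one can list $(k/\delta)^{\calO(k)}$ extensions of $\sigma$ to $S'$ with the following property. If $f^\star(\sigma)\leq f^\star+1$, then some listed $\sigma'$ has $f^\star(\sigma')\leq f^\star(\sigma)+\delta$.
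\end{lemma}

\begin{proof}
Let $\vmu\geq\zeros$ be the reduced gradient at $\vw^\circ$. For all $\vw\geq\zeros$, define
\begin{equation*}
H(\vw)=\vmu^\top\vw+\norm{\vw-\vw^\circ}_\alpha^2.
\end{equation*}
By \eqref{eq:expansion}, $H=f-f^\circ$ on $\calW$. Moreover, $H$ is the sum of a function of $(\vd^+,\vd^-)$ and the pair costs
\begin{equation*}
\mu_e^+a_e+\mu_e^-b_e+2\alpha_1(a_e-a_e^\circ)^2+2\alpha_2(b_e-b_e^\circ)^2.
\end{equation*}
Fix a constant $M\geq f^\star+1-f^\circ$ and a grid size $\zeta\leq1/k^2$. An \emph{option} for $e\subseteq S'$ is a pair $(a_e,b_e)$ of non-negative integer multiples of $\zeta$ that has $a_eb_e=0$, obeys $\sigma$, and is within $M+1$ of $(a_e^\circ,b_e^\circ)$ in each coordinate. The \emph{profile} of a choice of options is the vector of positive and negative degrees that it contributes to $S'$.

We process the pairs inside $S'$ one at a time, keeping one choice of least total cost for each attainable profile. Each pair has $\calO(1/\zeta)$ options. At each stage, each of the at most $2k$ coordinates of the profile takes $\calO(k/\zeta)$ values. Thus $(k/\zeta)^{\calO(k)}$ choices are kept. For each final choice, we list one extension of $\sigma$ that it obeys.

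Now let $\vw^{(0)}$ attain $f^\star(\sigma)\leq f^\star+1$. Then $H(\vw^{(0)})\leq M$, so each coordinate of $\vw^{(0)}$ is within $\sqrt M\leq M$ of that of $\vw^\circ$. We modify $\vw^{(0)}$ in three steps, using $\norm{\cdot}_\alpha\leq2\sqrt\kappa\norm{\cdot}_1$.

First, round its weights inside $S'$ down to the grid. This moves the point by at most $k^2\zeta$ in $\ell_1$ and does not increase $\vmu^\top\vw$, so $H$ increases by $\calO(k^2\zeta)$.

Second, replace these weights by the stored choice with the same profile. This preserves all degrees and both sums, and does not increase $H$.

Third, rescale $\va$ and $\vb$ to have sum $n$. This moves the point by at most $k^2\zeta$ in $\ell_1$, and both factors are at most $1+k^2\zeta$. Since $\vmu^\top\vw\leq H(\vw)=\calO(1)$, the value of $H$ again increases by $\calO(k^2\zeta)$.

The resulting point lies in $\calC$ and obeys a listed signing. It suffices to take $\zeta$ to be a small constant times $\delta/k^2$.
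\end{proof}

If $n\leq C_1/\epsilon$, the theorem follows from Lemma~\ref{lem:list} with $S'=V$, since $\calW(\sigma)\subseteq\calC$ for every signing of $V$. We therefore assume $n>C_1/\epsilon$.

\emph{Size of the signed sets.} Consider any $\sigma\in\Sigma_t$ whose node set has $|S|\leq n/2$. The optimality conditions of $\vw_\sigma$ provide multipliers such that
\begin{equation}
\label{eq:kkt-r}
\sqrt{\alpha_1}v_e\geq s_e^+,\qquad\sqrt{\alpha_2}v_e\geq s_e^-.
\end{equation}
The first inequality holds unless $\sigma$ imposes $a_e=0$, and it is an equality if $a_e>0$. The second is analogous. On free pairs, \eqref{eq:cancel} then gives
\begin{equation*}
h_e\leq(1+\sqrt\kappa)v_e\leq(1+\sqrt\kappa)u_e,
\end{equation*}
and the first inequality is an equality on the overlap. Hence Lemma~\ref{lem:light} applies with $\theta=1+\sqrt\kappa$, and $[\tau]_+=\calO(1)$.

Every node $j$ added to $S$ has $g_{i_0}+g_j>\eta_t$. By \eqref{eq:star}, at most $1+\theta[\tau]_+/\eta_t$ nodes are added. Summing a geometric series, we get
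\begin{equation}
\label{eq:size}
|S|\leq C_2/\eta_t\qquad\text{at level }t,
\end{equation}
as long as the earlier sets have at most $n/2$ nodes. Here $C_2$ does not depend on $C_0$ or $C_1$. Since $1/\eta_J\leq2C_0/\epsilon$, all sets do have at most $n/2$ nodes if $C_1$ is large enough in terms of $C_0$.

On the overlap of $\vw_\sigma$, we have $v_e\leq h_e\leq\tau$. By \eqref{eq:thin}, the sum of $v_e$ over a thin subset of the overlap is $\calO(|S|+1)$, which is less than $n$ for large $C_1$. Thus Lemma~\ref{lem:round} applies to every $\vw_\sigma$. For large $C_1$, Theorem~\ref{thrm:gap} applies as well.

By Lemma~\ref{lem:list} and \eqref{eq:size}, the logarithm of the number of signings visited is
\begin{equation*}
\calO\Big(\sum_{t\leq J}\eta_t^{-1}\log\epsilon^{-1}\Big)=\calO(\epsilon^{-1}\log\epsilon^{-1}).
\end{equation*}
Each quadratic program has the original coefficients, with some variables set to zero. This proves the bound on the running time.

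\emph{Decrease of the error.} By Lemma~\ref{lem:list}, there is a chain of successive extensions $\sigma_t\in\Sigma_t$ with $f^\star(\sigma_t)\leq f^\star+t\delta$. Let $R_t=R(\vw_{\sigma_t})$. Since $R=f$ on $\calC$, we have $R_t\leq f^\star(\sigma_t)\leq f^\star+\epsilon/2$.

Fix $t<J$. Let $v_e$, $s_e^\pm$ and $h_e$ refer to $\vw_{\sigma_t}$, and let $\vw'=\textsc{Purify}(\vw_{\sigma_{t+1}})$ have overlap $T$. Then $\vw'\in\calW(\sigma_{t+1})\subseteq\calW(\sigma_t)$ and $R(\vw')=R_{t+1}$. For a pair $e$, abbreviate
\begin{equation*}
A=\sqrt{\alpha_1}a_e',\quad B=\sqrt{\alpha_2}b_e',\quad x=\frac{s_e^+}{\sqrt{\alpha_1}},\quad y=\frac{s_e^-}{\sqrt{\alpha_2}}.
\end{equation*}
Expanding $R$ around $\vw_{\sigma_t}$ and dropping the squared degree differences gives $R_{t+1}-R_t\geq\sum_e\Delta_e$, where
\begin{equation*}
\Delta_e=4(v_e-x)A+4(v_e-y)B+2(A+B-v_e)^2.
\end{equation*}
By \eqref{eq:kkt-r}, all three terms are non-negative for every pair. Suppose that $y\leq x$, the other case being symmetric. Then $(\sqrt{\alpha_1}+\sqrt{\alpha_2})y\leq h_e$, so $[y]_+\leq[h_e]_+/2$. Dropping the first term of $\Delta_e$, we obtain
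\begin{align*}
\Delta_e&\geq2(A-v_e)^2+4AB+2B^2-4yB\\
&\geq4AB-2[y]_+^2\geq4\gamma a_e'b_e'-\tfrac12[h_e]_+^2.
\end{align*}
The pairs of $T$ are free for $\sigma_{t+1}$, so they have $h_e\leq\eta_t$. Since $T$ is thin, \eqref{eq:thin} and \eqref{eq:size} give $\sum_{e\in T}[h_e]_+=\calO(1)$, and hence $\sum_{e\in T}[h_e]_+^2=\calO(\eta_t)$. Therefore,
\begin{equation*}
4\gamma\,\va'^\top\vb'\leq R_{t+1}-R_t+\calO(\eta_t).
\end{equation*}
Let $U$ be the objective value of the output, and put $G_t=U-R_t$. Lemma~\ref{lem:round} gives $G_{t+1}\leq3(G_t-G_{t+1})+C_3\eta_t$, that is,
\begin{equation*}
G_{t+1}\leq\tfrac34G_t+\tfrac14C_3\eta_t,
\end{equation*}
where $C_3$ does not depend on $C_0$ or $C_1$. By Theorem~\ref{thrm:gap}, $G_0\leq U-f^\circ\leq24\beta^2$. Choosing $C_0=2\max(24\beta^2,5C_3)$, we obtain $G_t\leq C_0\eta_t/2$ by induction. Hence $U=R_J+G_J\leq f^\star+\epsilon$. \qed

\section{Proofs of Theorems~\ref{thrm:sharp} and~\ref{thrm:hard}}
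\label{appdx:lower}

Throughout this appendix, $\alpha_1=\alpha_2=1$. Both constructions use the fact that \eqref{eq:cancel} is the only restriction on the scores.

\begin{lemma}
\label{lem:realize}
Let $\vw\in\calW$, and let $\tau$ and $s_e^\pm$ be any numbers that satisfy \eqref{eq:cancel}. There are a non-negative matrix $\mX$ and multipliers for which the $s_e^\pm$ are the scores of $\vw$. For rational inputs, a rational $\mX$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The values $\lambda^+=0$, $\lambda^-=4\tau$ and $z_e=-4s_e^+-2(d_i^++d_j^+)$ produce the given scores. A constant added to all $z_e$ can be absorbed into $\lambda^\pm$, so it suffices to realize $\vz$ up to a constant. Put $p_e=(\max_{e'}z_{e'}-z_e)/2$ and $M=\sum_ep_e$. Give $\mX$ a column $\sqrt{p_e}(\ones_i+\ones_j)$ for each pair and a column $(M-\sum_{e\ni i}p_e)^{1/2}\ones_i$ for each node. The squared row distances are then $2M-2p_e$, as required.

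To avoid square roots, write each rational $x/y$ under a root as $xy/y^2$ and expand the integer $xy$ in binary. Every power of two is a square or a sum of two squares. Each column can thus be replaced by polynomially many rational columns without changing $\mX\mX^\top$.
\end{proof}

We use the following \emph{standard scores}: $s_e^+=a_e$ if $a_e>0$, $s_e^-=b_e$ if $b_e>0$, and $s_e^\pm=h_e/2$ on non-edges. The remaining scores are determined by \eqref{eq:cancel}. If $\vw\in\calC$ and $h_e\leq0$ on all non-edges, these scores satisfy \eqref{eq:local}, so $\vw$ is a strict local minimizer for the data of Lemma~\ref{lem:realize}.

\subsection{Proof of Theorem~\ref{thrm:sharp}}

Let $q=n-\omega$. Take a clique $K$ on $\omega$ nodes and a disjoint cycle on $q$ nodes, and split the cycle into perfect matchings $M^+$ and $M^-$. For small $\delta>0$, put $a_e=\delta$ on $K$, $a_e=(2n-\omega(\omega-1)\delta)/q$ on $M^+$, and $b_e=2n/q$ on $M^-$. All other weights are zero. This defines $\vw\in\calC$ with clique number $\omega$.

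The load has one value on $K$ and a larger value on the cycle. Let $\tau$ be the average of these two values. Then $h_e\leq0$ outside $K$, so the standard scores make $\vw$ a strict local minimizer. On $K$, we have $h_e\to2n/q$ as $\delta\to0$.

Define $\vw'\in\calC$ by $a_e'=2n/q$ on $M^+$, $b_e'=1/(\omega-1)$ on $K$, and $b_e'=(2n-\omega)/q$ on $M^-$. As $\delta\to0$, we have $\vmu^\top\vw'\to-4n\omega/q$ and
\begin{equation*}
\norm{\vw'-\vw}_\alpha^2\to\omega+\frac{\omega}{\omega-1}+\frac{2\omega^2}{q}\leq\frac{2n\omega}{q}.
\end{equation*}
By \eqref{eq:expansion}, $f(\vw)-f(\vw')\geq n\omega/q$ for small $\delta$.

For $\omega=n$, fix any $\vw\in\calC$ whose graph is complete. The standard scores make it a strict local minimizer for every $\tau$. For the point $\vw'=(\vb,\va)$ with all signs reversed, \eqref{eq:expansion} shows that $f(\vw)-f(\vw')-8n\tau$ does not depend on $\tau$. Letting $\tau\to\infty$ completes the proof. \qed

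\subsection{Proof of Theorem~\ref{thrm:hard}}

The gap version of 2-2 set splitting is known to be NP-hard \cite{guruswami2004,spielman2022}. We recall a reduction because we need instances that are regular and of linear size.

\begin{lemma}
\label{lem:split}
For each $\nu>0$, there are $c_1>0$, an even integer $r$, and a polynomial-time map with the following properties. It sends a $\nu$-Gap-3SAT instance with $N$ clauses to a $0/1$ matrix $\mB$ with $k=\Theta(N)$ columns, four ones in each row and $r$ ones in each column. If the formula is satisfiable, then $\mB\vy=\zeros$ for some $\vy\in\{\pm1\}^k$. Otherwise, $\norm{\mB\vy}^2\geq c_1k$ for all such $\vy$.
\end{lemma}

\begin{proof}
Encode truth values by $\pm1$ and add a variable $x_0$ that represents false. Replace each clause $l_1\vee l_2\vee l_3$ by not-all-equal constraints on $(l_1,l_2,y)$ and $(-y,l_3,x_0)$, where $y$ is new. These constraints are invariant under a global sign change, so one may assume $x_0=-1$, and the gap is preserved. Next, apply the expander replacement of \cite{py1991}. Each occurrence of a variable gets its own copy, and the copies are joined by equality constraints along a bounded-degree expander. This gives $\calO(N)$ constraints with bounded occurrences, preserves satisfiability, and loses only a constant factor in the gap.

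We now express each constraint by a bounded number of four-element sets that are required to sum to zero, using new auxiliary variables each time. A not-all-equal constraint on $(x,x',x'')$ becomes $\{x,x',x'',y\}$. An equality $x=x'$ becomes $\{x,y_1,y_2,y_3\}$ and $\{x',y_1,y_2,y_3\}$. A negation $\bar x$ of $x$ is enforced by $\{x,x',\bar x,\bar x'\}$ together with $x=x'$ and $\bar x=\bar x'$. Each variable then lies in at most $r$ sets, for some even constant $r$. In the unsatisfiable case, every assignment leaves a number of sets proportional to $N$ with non-zero sum.

Finally, take four disjoint copies of the instance. For each variable, add the set of its four copies as many times as needed to reach exactly $r$ occurrences. A solution $\vy$ extends to $(\vy,\vy,-\vy,-\vy)$. Let $\mB$ be the incidence matrix of the resulting sets.
\end{proof}

\emph{Construction.} We may assume that $k$ exceeds any fixed constant. We identify each of the $\ell=rk/4$ rows of $\mB$ with its set $C$ of four variables. Note that $\ell$ is even. The node set consists of a hub $i_0$, the $k$ variables, and two nodes $C^+$ and $C^-$ for each row. Thus $n=1+k+2\ell=\Theta(N)$. Put $p=1/(2k)$ and $t=p/(r+2)$. The non-zero weights of $\vw^\circ$ are as follows:
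\begin{itemize}
\item $a_e^\circ=b_e^\circ=p$ on each \emph{hub pair} $\{i_0,j\}$, where $j$ is a variable;
\item $a_e^\circ=1/r$ on $\{j,C^+\}$ and $b_e^\circ=1/r$ on $\{j,C^-\}$, for $j\in C$;
\item $a_e^\circ=4+1/\ell$ on a perfect matching of the nodes $C^-$, and $b_e^\circ=4+1/\ell$ on a perfect matching of the nodes $C^+$.
\end{itemize}
Each sign has total weight $\frac12+k+2\ell+\frac12=n$. The loads are $D_{i_0}=1$, $D_j=2+2p$ and $D_{C^\pm}>4$. With $\tau=\frac32+3p$, we have $h_e=2p$ on the hub pairs and $h_e\leq-\frac14$ on all other pairs. The standard scores are therefore consistent with \eqref{eq:cancel}, and we take $\mX$ from Lemma~\ref{lem:realize}. The entries of $\vmu$ are zero on the support of $\vw^\circ$ and at least $\frac12$ elsewhere. Hence $\vw^\circ$ is indeed the decoupled solution, and on $\calW$,
\begin{equation}
\label{eq:hard-objective}
f(\vw)-f^\circ=\vmu^\top\vw+\norm{\va-\va^\circ}_\mP^2+\norm{\vb-\vb^\circ}_\mP^2.
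\end{equation}

\emph{Satisfiable case.} Let $\mB\vy=\zeros$. By regularity, $\ones^\top\vy=0$. Obtain $\va$ from $\va^\circ$ by adding $py_j$ on $\{i_0,j\}$ and $-ty_j$ on each $\{j,C^+\}$ with $j\in C$. Obtain $\vb$ in the same way, using $-\vy$ and $C^-$. The result lies in $\calC$. The positive degree of $j$ changes by $(p-rt)y_j=2ty_j$, and no other positive degree changes. Each sign therefore contributes $k(4t^2+2p^2+2rt^2)=2kp(p+t)$ to \eqref{eq:hard-objective}, so
\begin{equation}
\label{eq:yes}
f^\star\leq f^\circ+4kp(p+t).
\end{equation}

\emph{Unsatisfiable case.} Let $\vw\in\calC$ be arbitrary. Choose $\vy\in\{\pm1\}^k$ such that the hub pair of $j$ has $b_e=0$ if $y_j=1$, and $a_e=0$ if $y_j=-1$. Define a vector $\vpi$ on the nodes by
\begin{gather*}
\pi_{i_0}=-2(p+t),\qquad\pi_j=2ty_j,\\
\pi_{C^+}=-\tfrac13t(\mB\vy)_C,\qquad\pi_{C^-}=0.
\end{gather*}
Its entries have absolute value at most $\frac18$ for large $k$. Let $\vxi=\va-\va^\circ$. Since $\norm{\mQ\vxi}^2\geq2\vpi^\top\mQ\vxi-\norm{\vpi}^2$, the terms of \eqref{eq:hard-objective} that involve $\va$ sum to at least
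\begin{equation*}
-\norm{\vpi}^2+\sum_{e=\{i,j\}}\big[\mu_e^+a_e+2(\pi_i+\pi_j)\xi_e+2\xi_e^2\big].
\end{equation*}
We bound the summands by type.
\begin{itemize}
\item If $a_e^\circ=0$, then $\xi_e=a_e\geq0$ and $\mu_e^+\geq\frac12$, so the summand is non-negative. It is also non-negative on the matching of the nodes $C^-$.
\item A hub pair with $y_j=1$ has $\pi_{i_0}+\pi_j=-2p$ and contributes at least $-2p^2$. A hub pair with $y_j=-1$ has $\xi_e=-p$ and contributes $6p^2+8pt$.
\item The four pairs $\{j,C^+\}$ with $j\in C$, together with the term $-\pi_{C^+}^2$, contribute at least
\begin{equation*}
-\tfrac12\sum_{j\in C}(2ty_j+\pi_{C^+})^2-\pi_{C^+}^2=-8t^2+\tfrac13t^2(\mB\vy)_C^2.
\end{equation*}
\end{itemize}
The rest of $-\norm{\vpi}^2$ equals $-4kt^2-4(p+t)^2$. The same bounds hold for $\vb$ with $\vy$ replaced by $-\vy$ and the roles of $C^+$ and $C^-$ exchanged. Each hub pair thus occurs once in each of its two cases. Adding the bounds and using $8kt^2+16\ell t^2=4kpt$, we obtain
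\begin{equation*}
f(\vw)-f^\circ\geq4kp(p+t)-8(p+t)^2+\tfrac23t^2\norm{\mB\vy}^2.
\end{equation*}
The last term is at least $c_1/(6(r+2)^2k)$, while $8(p+t)^2\leq8/k^2$. Hence, for some constant $c>0$ and all large $k$,
\begin{equation}
\label{eq:no}
f^\star\geq f^\circ+4kp(p+t)+2c/n.
\end{equation}

The number $f^\circ+4kp(p+t)$ is computable in polynomial time. A solution with error $c/n$ therefore distinguishes \eqref{eq:yes} from \eqref{eq:no}, which proves part (a). For part (b), an algorithm with the stated running time, applied with $\epsilon=c/n$, would solve $\nu$-Gap-3SAT in time $2^{o(N)}$. \qed

\end{document}
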